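# Attainable performance curves in anisotropy-based optimal filtering and smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best worst-case error-to-noise ratio of a stable causal linear estimator is a nondecreasing concave function of the bound on the mean anisotropy of the disturbance. We determine which functions occur. The system is linear and time invariant, with $m$ inputs, $p$ observed outputs and $r$ estimated outputs, and its observation channel has uniformly full row rank on the unit circle. The filtering curve is then an explicit one-to-one transform of a Krein spectral shift function $\xi$. The curve of the noncausal smoother is the same transform of a nonincreasing function $\nu$. We prove that $0\le\nu\le m-p$ and $\nu\le\xi\le\min(r,\nu+p)$ pointwise. Up to uniform approximation of the curves there is no other restriction, even for finite-dimensional systems. Exact realizations are obtained for $p=m$, where the estimated signal may be noncausal in the infinite-dimensional case, and for Lipschitz pairs with strict inequalities when $(m,p,r)=(2,1,1)$. The latter case solves an inverse spectral problem for the sum of a Toeplitz operator and a squared Hankel operator. The representation of the optimal curve, with $0\le\xi\le\min(m,r)$, extends to regular output feedback control.

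## 1 Introduction

We study the filtering problem of Vladimirov [1]. A linear discrete time invariant (LDTI) system is driven by an $m$-dimensional stationary Gaussian disturbance whose mean anisotropy does not exceed $a$. A causal estimator observes $p$ outputs and estimates $r$ others. Its worst-case ratio of root-mean-square (RMS) error to RMS disturbance is the $a$-anisotropic norm of the error operator. Let $\gamma(a)$ be the infimum of this norm over stable estimators.

The curve $\gamma$ joins the Kalman filtering cost at $a=0$ to the $H_\infty$-optimal cost at $a=\infty$, and so gives the price of statistical uncertainty. It is observed in [1] that $\gamma$, as a lower envelope, is nondecreasing and concave. We ask which curves actually occur, and how $\gamma$ is related to the curve $\gamma_{\rm s}$ of the best noncausal estimator, the smoother.

Assume that the observation channel has uniformly full row rank on the unit circle. Although the minimizing estimator changes with $a$, we show that a single function $\xi$, supported in $[0,L]$ with $L=\gamma(\infty)^2$, generates the whole curve:

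$$\gamma(a)^2=\inf_{x>L}\,x\Big(1-\exp\Big(-\frac{2a}{m}-\frac1m\int_0^L\frac{\xi(\lambda)\,d\lambda}{x-\lambda}\Big)\Big).\tag{1}$$

The smoother obeys the same formula with a function $\nu$ in place of $\xi$, and almost everywhere

$$\nu\ \text{is nonincreasing},\qquad 0\le\nu\le m-p,\qquad \nu\le\xi\le\min(r,\nu+p).\tag{2}$$

Thus causality adds a nonnegative density, of height at most one per sensor. No saddle point is assumed to exist.

The main result is that, up to uniform approximation, (2) is the complete list of restrictions on the pair of curves. This holds for all dimensions $(m,p,r)$ and within the finite-dimensional class of [1]. In particular, it yields the best possible bounds on $\gamma(a)$ in terms of the smoother and the two classical costs.

The mean anisotropy and the anisotropic norm originate in [2]; see also [3]. The link between this norm and the entropy functional underlies the anisotropic bounded real lemma [4]. The link between entropy and risk-sensitive costs is treated in [5, 6]. Formulas for the minimum entropy at a fixed norm bound go back to [7, 8]; see also [9]. For a different uncertainty class, Wasserstein balls, the infinite-horizon filtering problem is treated in [10].

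The closest earlier work concerns Hankel operators. Following Megretskii, Peller and Treil [11], Gérard and Grellier [12] prescribed the interlacing singular values of a finite-rank Hankel operator and its shift. Gérard and Pushnitski [13] then showed that every compactly supported $0\le\xi\le1$ on $[0,\infty)$ is the spectral shift function of the squares of a bounded Hankel operator and its shift; see also [14]. In our terms, these works treat $m=p=r=1$, where the smoother makes no error and $\nu=0$. Unobserved noise adds a Toeplitz operator, whose continuous spectrum overlaps the spectrum to be prescribed. To our knowledge, the inequalities (2), the inverse theorem in this situation, and the resulting description of the curves are new.

Sections 2 and 3 introduce the norm and the two curves. Section 4 computes the minimum entropy, and Section 5 derives (1) and (2). Sections 6 and 7 construct scalar systems with prescribed spectral data. These are assembled into the main theorem in Section 8. Section 9 deals with output feedback.

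## 2 Anisotropic norm and distribution of singular values

Transfer functions have real impulse responses, and causal stable ones are analytic in the unit disc. We write $\langle f\rangle:=\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{i\omega})\,d\omega$ and denote inner products by $(\cdot,\cdot)$. The mean anisotropy of a shaping filter $G\in H_2^{m\times m}$ and the $a$-anisotropic norm of $\Delta\in L_\infty^{r\times m}$ are

$$\overline A(G):=-\frac12\Big\langle\ln\det\frac{mGG^*}{\|G\|_2^2}\Big\rangle,\qquad |\!|\!|\Delta|\!|\!|_a:=\sup_{\overline A(G)\le a}\frac{\|\Delta G\|_2}{\|G\|_2}.$$

Let $\xi\ge0$ be a bounded measurable function on $(0,\infty)$ with bounded support. Denote by $L(\xi)$ the upper end of its essential support, with $L(0):=0$. For $L\ge L(\xi)$, put

$$\widehat\xi(x):=\int_0^\infty\frac{\xi(\lambda)\,d\lambda}{x-\lambda},\qquad \Phi_{\xi,L}(a):=\inf_{x>L}x\big(1-e^{-(2a+\widehat\xi(x))/m}\big),\qquad \Phi_\xi:=\Phi_{\xi,L(\xi)}.\tag{3}$$

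By monotone convergence, including the endpoint $x=L>0$ does not change the infimum.

Let $\nu_\Delta(\lambda)$ be the number of eigenvalues of $\Delta^*\Delta$ exceeding $\lambda$, averaged over the circle. Then $L(\nu_\Delta)=\|\Delta\|_\infty^2$. For positive $x\ge\|\Delta\|_\infty^2$, the *entropy* of $\Delta$ is

$$\mathcal E_\Delta(x):=-\langle\ln\det(I-\Delta^*\Delta/x)\rangle=\widehat\nu_\Delta(x).$$

The following frequency-domain form of the lemma of [4] does not require rationality.

**Lemma 1.** *For every $\Delta\in L_\infty^{r\times m}$ and $a\ge0$, one has $|\!|\!|\Delta|\!|\!|_a^2=\Phi_{\nu_\Delta}(a)$.*

*Proof.* Let $X:=\Delta^*\Delta\ne0$. By spectral factorization, the squared norm is the supremum of $\langle\operatorname{Tr}X\Sigma\rangle$ over spectral densities satisfying $\langle\operatorname{Tr}\Sigma\rangle\le1$ and $-\langle\ln\det m\Sigma\rangle\le2a$. For $a>0$ these two convex constraints are strictly feasible. Lagrange duality therefore gives the value

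$$\min_{x,\mu\ge0}\Big(x+2a\mu+\sup_\Sigma\big\langle\operatorname{Tr}(X-x)\Sigma+\mu\ln\det m\Sigma\big\rangle\Big).$$

The supremum is infinite for $x<\|\Delta\|_\infty^2$. Otherwise, it is zero for $\mu=0$. For $\mu>0$ it equals $\mu(m\ln(m\mu/x)-m+\mathcal E_\Delta(x))$. Indeed, this is the pointwise upper bound, and it is approached by $\Sigma=\mu(x+\varepsilon-X)^{-1}$. Minimization over $\mu$ gives (3).

For $a=0$, the squared norm is $\langle\operatorname{Tr}X\rangle/m$. The expression in (3) is at least this number by the arithmetic-geometric mean inequality, and tends to it as $x\to\infty$. ∎

**Lemma 2.** *Let $0\le\xi\le m$ and $L\ge L(\xi)$.*

*(a) The curve $\Phi_{\xi,L}$ determines $\xi$ and $L$. Moreover, $\Phi_{\xi,L}(0)=\frac1m\int\xi$ and $\Phi_{\xi,L}(\infty)=L$.*

*(b) If $0\le\xi_k\le m$, $\xi_k\to\xi$ weak-$\ast$, and $L(\xi_k)\le L_k\to L$, then $\Phi_{\xi_k,L_k}\to\Phi_{\xi,L}$ uniformly on $[0,\infty)$.*

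*Proof.* (a) Put $f(x):=xe^{-\widehat\xi(x)/m}$. Since $0\le\xi\le m$, this function maps the upper half-plane into itself. It is analytic and real on $\mathbb R\setminus[0,L]$. Hence

$$f(x)=x-\frac1m\int\xi-\int\frac{d\rho(\lambda)}{x-\lambda}$$

for a positive measure $\rho$ on $[0,L]$. Thus $f$ is concave on $(L,\infty)$, with $f'\ge1$ and $0<f(x)\le x$.

The two limiting values now follow from $\Phi_{\xi,L}(a)=\inf_{x>L}(x-e^{-2a/m}f(x))$. Also, for $x>L$,

$$f(x)=\min_{a\ge0}e^{2a/m}(x-\Phi_{\xi,L}(a)),$$

with equality at $e^{2a/m}=f'(x)$. Stieltjes inversion recovers $\xi$ from $f$.

(b) The functions $f_k$ and $f$ are increasing. Restricting the infima to $x\ge L+\varepsilon$ therefore changes them by at most $2\varepsilon$ for large $k$. On this range, $|f_k-f|\le x|\widehat\xi_k-\widehat\xi|/m$. This tends to zero uniformly, since the kernels $x/(x-\lambda)$ are bounded and equicontinuous in $\lambda\in[0,L+\varepsilon/2]$. ∎

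## 3 Performance curves of filtering and smoothing

Let $Y=F_1W$ be observed and $Z=F_2W$ be estimated, with $1\le p\le m$ and $r\ge1$. We call the system *regular* if

$$F_1\in H_\infty^{p\times m},\qquad F_1F_1^*\ge\varepsilon I\ \text{ a.e. for some }\varepsilon>0,\qquad F_2\in L_\infty^{r\times m}.$$

The signal $Z$ may thus depend on future disturbances, as in prediction. A regular system is *causal* if $F_2\in H_\infty^{r\times m}$. It is *finite-dimensional of order $n$* if, as in [1], it has an asymptotically stable causal realization with $n$ states and $F_1(0)$ has full row rank.

The error operator is $\Delta(E):=F_2-EF_1$. Estimators are required to be stable, and the two curves are

$$\gamma(a):=\inf_{E\in H_\infty^{r\times p}}|\!|\!|\Delta(E)|\!|\!|_a,\qquad \gamma_{\rm s}(a):=\inf_{E\in L_\infty^{r\times p}}|\!|\!|\Delta(E)|\!|\!|_a.$$

All minimizations over estimators below are convex and invariant under conjugation of impulse responses. Allowing complex coefficients therefore does not affect their values.

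Factor $F_1=F_o\Theta$, where $F_o^{\pm1}\in H_\infty^{p\times p}$ and $\Theta\Theta^*=I$. Put

$$\Delta_{\rm s}:=F_2(I-\Theta^*\Theta),\qquad K:=(F_2\Theta^*)^{\rm T},\qquad \Lambda:=(\Delta_{\rm s}\Delta_{\rm s}^*)^{\rm T},\qquad Q:=(EF_o)^{\rm T}.$$

Then

$$(\Delta(E)\Delta(E)^*)^{\rm T}=\Omega^*\Omega+\Lambda,\qquad \Omega:=K-Q.\tag{4}$$

The smoother can take $\Omega=0$. Since $\Phi_\xi$ is monotone in $\xi$, Lemma 1 gives $\gamma_{\rm s}^2=\Phi_\nu$ with $\nu:=\nu_{\Delta_{\rm s}}$. This function is nonincreasing and is bounded by the rank $m-p$ of $I-\Theta^*\Theta$.

For the causal problem, let $P_+$ be the projection of $L_2$ onto $H_2$, and let $P_-:=I-P_+$. On $H_2^r$, consider the Hankel operator $\mathsf Hg:=P_-Kg$, the Toeplitz operator $\mathsf T_\Lambda g:=P_+\Lambda g$, and the shift $Sg:=zg$. Let $J:\mathbb C^r\to H_2^r$ embed the constants, and let $J_-c:=z^{-1}c$ for $c\in\mathbb C^p$. Define

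$$\Gamma:=\mathsf H^*\mathsf H+\mathsf T_\Lambda,\qquad U:=\mathsf H^*J_-.$$

The operator $\Gamma$ is familiar from two-block $H_\infty$-optimization [15]. Since $\|\mathsf HSg\|^2=\|\mathsf Hg\|^2-|U^*g|^2$, it satisfies

$$S^*\Gamma S=\Gamma-UU^*.\tag{5}$$

## 4 Minimum entropy of the error operator

The next lemma is classical [7–9]. A short proof is included for completeness.

**Lemma 3.** *Suppose $\|\mathsf H\|<1$. The minimum of $\mathcal E_\Omega(1)$ over contractive $\Omega\in K-H_\infty^{p\times r}$ exists and equals*

$$\ln\det J^*(I-\mathsf H^*\mathsf H)^{-1}J=\ln\det J_-^*(I-\mathsf H\mathsf H^*)^{-1}J_-.$$

*Proof.* Put $P:=I-\mathsf H^*\mathsf H$ and $M:=J^*P^{-1}J$. For $G\in H_2^{r\times r}$ with $\det G(0)\ne0$, let

$$q(G):=\|G\|_2^2-\|P_-KG\|_2^2-\ln|\det G(0)|^2-r.$$

Given $G(0)=g$, the least value of the quadratic part is $\operatorname{Tr}g^*M^{-1}g$. Hence $q$ attains its minimum $-\ln\det M$ at $G_*:=P^{-1}JM^{-1/2}$, for which $G_*(0)=M^{1/2}$.

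For a feasible $\Omega$, we have $\|P_-KG\|_2\le\|\Omega G\|_2$. Together with Jensen's inequality, this gives

$$q(G)\ge\big\langle\operatorname{Tr}G^*(I-\Omega^*\Omega)G-r-\ln|\det G|^2\big\rangle\ge-\mathcal E_\Omega(1).$$

Thus $\mathcal E_\Omega(1)\ge\ln\det M$.

To attain this bound, write $G_*=G_oB$ with $G_o$ outer and $B$ inner. Since $\|P_-KG_oB\|_2\le\|P_-KG_o\|_2$, we have $q(G_o)\le q(G_*)+\ln|\det B(0)|^2$. Therefore $B$ is constant and $G_*$ is outer.

Put $V:=P_-KG_*$. For $k\ge0$ and $c,d\in\mathbb C^r$,

$$\big((G_*^*G_*-V^*V)c,z^kd\big)=(PG_*c,z^kG_*d)=\delta_{k0}(c,d).$$

Hence $G_*^*G_*-V^*V=I$, and so $G_*^{-1}\in H_\infty$. The function $\Omega:=VG_*^{-1}$ is contractive, and $K-\Omega=(P_+KG_*)G_*^{-1}\in H_\infty$. Finally, $I-\Omega^*\Omega=(G_*G_*^*)^{-1}$, whence $\mathcal E_\Omega(1)=\ln\det M$.

The second expression follows on replacing $K$ by $K^{\rm T}$, which transposes the Hankel matrix and preserves the minimum. ∎

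**Lemma 4.** *For any $K\in L_\infty^{p\times r}$ and $0\le\Lambda\in L_\infty^{r\times r}$, every $\Omega\in K-H_\infty^{p\times r}$ satisfies $\|\Omega^*\Omega+\Lambda\|_\infty\ge\|\Gamma\|$. For $x>\|\Gamma\|$, the minimum $\mathcal E(x)$ of $-\langle\ln\det(I-(\Omega^*\Omega+\Lambda)/x)\rangle$, subject to $\Omega^*\Omega+\Lambda\le xI$, exists and has two representations:*

$$\mathcal E(x)=\ln\det\big(xJ^*(x-\Gamma)^{-1}J\big),\tag{6}$$

$$\mathcal E(x)=-\langle\ln\det(I-\Lambda/x)\rangle+\ln\det\big(I_p+U^*(x-\Gamma)^{-1}U\big).\tag{7}$$

*Proof.* The first assertion follows from $\|\mathsf Hg\|\le\|\Omega g\|$.

Since $x>\|\Gamma\|\ge\|\Lambda\|_\infty$, we can write $x-\Lambda=O^*O$ with $O^{\pm1}\in H_\infty$. The functional then splits into $-\langle\ln\det(I-\Lambda/x)\rangle+\mathcal E_{\Omega O^{-1}}(1)$. The Hankel operator of $KO^{-1}$ is $\widetilde{\mathsf H}=\mathsf H\mathsf T_O^{-1}$, and

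$$x-\Gamma=\mathsf T_O^*(I-\widetilde{\mathsf H}^*\widetilde{\mathsf H})\mathsf T_O.$$

Thus $\|\widetilde{\mathsf H}\|<1$, and Lemma 3 applies.

Its first expression gives (6), because $\mathsf T_O^{-*}J=JO(0)^{-*}$ and $\ln|\det O(0)|^2=\langle\ln\det(x-\Lambda)\rangle$. Its second expression gives (7), because

$$(I-\widetilde{\mathsf H}\widetilde{\mathsf H}^*)^{-1}=\big(I-\mathsf H(x-\mathsf T_\Lambda)^{-1}\mathsf H^*\big)^{-1}=I+\mathsf H(x-\Gamma)^{-1}\mathsf H^*.\qquad∎$$

## 5 Spectral shift function of a filtering problem

We recall the finite-rank case of Krein's construction [16].

**Lemma 5.** *Let $\Gamma\ge0$ be a bounded operator, and let $B$ have $k$ columns and satisfy $BB^*\le\Gamma$. There is a function $0\le\xi_B\le k$, supported in $[0,\|\Gamma\|]$, such that*

$$\ln\det\big(I_k+B^*(x-\Gamma)^{-1}B\big)=\widehat\xi_B(x).$$

*If $\xi_B=0$ on $(c,\infty)$, the range of $B$ is orthogonal to the spectral subspace of $\Gamma$ for $(c,\infty)$.*

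*Proof.* Let $b_j$ be the columns of $B$, and put $\Gamma_j:=\Gamma-\sum_{i<j}b_ib_i^*$. The determinant is the product of the factors $1+((x-\Gamma_j)^{-1}b_j,b_j)$.

Each factor has argument in $(-\pi,0]$ in the upper half-plane, is positive on $\mathbb R\setminus[0,\|\Gamma\|]$, and tends to $1$ at infinity. By the Herglotz representation, its logarithm is $\widehat\xi_j$ with $0\le\xi_j\le1$. Take $\xi_B:=\sum_j\xi_j$.

If $\xi_B$ vanishes on $(c,\infty)$, the first factor is analytic there. The spectral measure of $b_1$ then vanishes on this interval, and any column can be listed first. ∎

**Theorem 1.** *For every regular system there is a unique pair $(\nu,\xi)$ of functions with bounded support which satisfies (2) and*

$$\gamma_{\rm s}^2=\Phi_\nu,\qquad\gamma^2=\Phi_\xi.$$

*Moreover, $L(\xi)=\|\Gamma\|$ is the squared $H_\infty$-optimal cost, and the minimum entropy is $\mathcal E(x)=\widehat\xi(x)$ for $x>L(\xi)$.*

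*Proof.* Apply Lemma 5 to (6) with $B=\Gamma^{1/2}J$. This gives $\mathcal E=\widehat\xi$ with $0\le\xi\le r$. Apply it to (7) with $B=U$. This gives $\mathcal E=\widehat\nu+\widehat\eta$ with $0\le\eta\le p$. By uniqueness of the Stieltjes transform, $\xi=\nu+\eta$, which proves (2).

Interchanging the infima over $E$ and $x$ in Lemma 1, and using (4) and Lemma 4, we obtain $\gamma^2=\Phi_{\xi,\|\Gamma\|}$.

It remains to show that $\|\Gamma\|=L(\xi)$. Let $\mathcal X$ be the spectral subspace of $\Gamma$ for $(L(\xi),\infty)$. Both $\xi$ and $\eta$ vanish on this interval, so $\mathcal X$ is orthogonal to the ranges of $J$ and $U$. Consequently, $\mathcal X$ is also the spectral subspace, for the same interval, of $\Gamma-UU^*$ and of the compression of $\Gamma$ to $SH_2^r$. By (5), $S$ is a unitary equivalence between these two operators. Hence $S\mathcal X=\mathcal X$, and $\mathcal X\subset\bigcap_kS^kH_2^r=\{0\}$.

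Uniqueness follows from Lemma 2. ∎

Convexity alone does not give such a representation. Consider the affine family $\operatorname{diag}(t,t,1-t)$. Its entropy is least when $x=t(1-t)(2-3t)/(3t-1)$. This map of degree three has one negative and two nonreal finite critical values. If $e^{-\mathcal E}$ were analytic outside a segment $[0,L]$, it would therefore be rational in $x$. This is impossible: $(1-t^2/x)^2(1-(1-t)^2/x)$ takes the different values $1$ and $0$ at the points $t=1/3$ and $t=\infty$, both of which lie over $x=\infty$.

## 6 Scalar systems without unobserved noise

In this section $p=r=1$ and $\Lambda=0$. The following result and its construction are due to [11–13]. We prove it in the form needed for filtering.

**Lemma 6.** *(a) The indicator of a union of $k$ disjoint compact intervals in $(0,\infty)$ is the function $\xi$ of a finite-dimensional system of order $k$ with $m=p=r=1$.*

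*(b) Every measurable $0\le\xi\le1$ with bounded support belongs to a regular system with $F_1=1$ and scalar $F_2\in L_\infty$.*

*Proof.* (a) Let the intervals be $[\beta_j,\alpha_j]$ with $\beta_j<\alpha_j$, and put $R:=\operatorname{diag}(\sqrt{\alpha_j})$. By interlacing,

$$e^{\widehat\xi(x)}=\prod_j\frac{x-\beta_j}{x-\alpha_j}=1+u^{\rm T}(x-R^2)^{-1}u$$

for a vector $u$ with positive entries. The matrix $R^2-uu^{\rm T}$ has eigenvalues $\beta_j>0$. Let $R_1$ be its positive square root, and set $A:=R_1R^{-1}$ and $c:=u^{\rm T}R^{-1}$. Then

$$A^{\rm T}A+c^{\rm T}c=I,\qquad AR^2A^{\rm T}+uu^{\rm T}=R^2.\tag{8}$$

The contraction $A$ is similar to $A_0:=R^{-1/2}R_1R^{-1/2}>0$, so its spectrum lies in $(0,1]$.

If $Av=v$, then $cv=0$, and $y:=R^{-1}v$ satisfies $R_1y=Ry$ and $R_1^2y=R^2y$. It follows that $ARv=Rv$. Thus $\ker(A-I)$ is $R$-invariant and orthogonal to the cyclic vector $c^{\rm T}$, so it is trivial.

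Take $K(z):=c(z-A)^{-1}u$. By (8), the observability map $\mathcal O$ is an isometry, $\mathsf H\mathsf H^*=\mathcal OR^2\mathcal O^*$, and $\mathcal O^*J_-=c^{\rm T}$. Hence

$$1+U^*(x-\Gamma)^{-1}U=1+cR^2(x-R^2)^{-1}c^{\rm T}=e^{\widehat\xi(x)}.$$

The system $F_1:=\det(z-A)/\det(I-zA)$, $F_2:=KF_1$ has order $k$ and $F_1(0)\ne0$.

(b) Approximate $\xi$ weak-$\ast$ by indicators as in (a), supported in $(0,L(\xi)]$. Their Hankel entries $t_j=(A_0^jR^{-1/2}u,R^{-1/2}u)$ are positive and decreasing. Testing on the indicator of $\{0,\dots,j\}$ gives $(j+1)t_{2j}\le\sqrt{L(\xi)}$.

Along a subsequence, the entries therefore converge in $\ell_2$, and the symmetric Hankel matrices converge strongly. Formula (6) passes to the limit. Nehari's theorem supplies a bounded symbol $F_2$. ∎

## 7 Scalar systems with prescribed smoothing error

We now prescribe $\nu$ and $\xi$ together. The plan is to solve (5) for an abstract isometry $S$, and then to prove that $S$ is the unilateral shift. The positivity used for this purpose in Section 6 is no longer available. Instead, we compute $S$ modulo compact operators. The singular integral formulas below are of the type studied in [17].

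**Theorem 2.** *Let $0<\ell\le L$, and let $\nu$ and $\xi$ be Lipschitz on $[0,\infty)$. Suppose that:*

- *$\nu$ decreases strictly from $1$ to $0$ on $[0,\ell]$ and vanishes afterwards;*
- *$\nu<\xi<1$ on $(0,L)$, and $\xi=0$ on $[L,\infty)$.*

*Define $h(\omega)\in[0,\ell]$ by $\nu(h(\omega))=|\omega|/\pi$. Then there is a bounded real Hankel operator $\mathsf H$ such that $\Gamma=\mathsf H^*\mathsf H+\mathsf T_h$ satisfies*

$$xJ^*(x-\Gamma)^{-1}J=e^{\widehat\xi(x)}.$$

*The pair $(\nu,\xi)$ belongs to a causal regular system with $(m,p,r)=(2,1,1)$.*

*Proof.* **Step 1: the isometry.** Put $\eta:=\xi-\nu$, $M_0(x):=x^{-1}e^{\widehat\xi(x)}$ and $M_1(x):=e^{\widehat\eta(x)}$. We have $\xi(0)=1$ and $\xi(L)=\eta(0)=\eta(L)=0$. By the Lipschitz assumption, $M_0$ and $M_1$ extend continuously and without zeros to the closed upper half-plane. Their arguments on $(0,L)$ are $-\pi\xi$ and $-\pi\eta$.

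Let $\Gamma$ be multiplication by $\lambda$ on $\mathcal H:=L_2(0,L)$, and define

$$e:=\sqrt{|M_0|\sin(\pi\xi)/\pi},\quad \tilde e:=e/|M_0|,\qquad u:=\sqrt{|M_1|\sin(\pi\eta)/\pi},\quad \tilde u:=u/|M_1|.$$

These continuous functions are positive on $(0,L)$, and hence cyclic for $\Gamma$. By Stieltjes inversion, $\|e\|=1$ and

$$((x-\Gamma)^{-1}e,e)=M_0,\qquad 1+((x-\Gamma)^{-1}u,u)=M_1.\tag{9}$$

The spectral measure of $u$ for $\Gamma-uu^*$ has Stieltjes transform $1-1/M_1$, so its density is $\tilde u^2$. Thus there is a unitary $V_1$ with $V_1(\Gamma-uu^*)=\Gamma V_1$ and $V_1u=\tilde u$.

Put $c:=(\Gamma e,e)$. The vector $(\Gamma-c)e$ is cyclic for the compression of $\Gamma$ to $e^\perp$. Its spectral measure has transform $x-c-1/M_0$ and density $\tilde e^2$. Let $V_0$ be the corresponding unitary map of $e^\perp$ onto $\mathcal H$, extended by $V_0e=0$. Then

$$V_0\Gamma=\Gamma V_0+\tilde ee^*,\qquad V_1\Gamma=\Gamma V_1+\tilde uu^*.\tag{10}$$

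The operator $S:=V_0^*V_1$ is a real isometry onto $e^\perp$, and $S^*\Gamma S=\Gamma-uu^*$. Iterating, we obtain

$$(\Gamma y,y')=(\Gamma S^Ny,S^Ny')+\sum_{k=0}^{N-1}(S^ky,u)(u,S^ky').\tag{11}$$

**Step 2: $S$ modulo compact operators.** Let $\mathsf Cg(\lambda):=\frac1\pi\,{\rm p.v.}\!\int_0^L\frac{g(\mu)\,d\mu}{\lambda-\mu}$. For a polynomial $f$, induction in (10) gives

$$V_1(fu)(\lambda)=\tilde u(\lambda)\Big(f(\lambda)+\int_0^L\frac{f(\mu)-f(\lambda)}{\mu-\lambda}u(\mu)^2d\mu\Big).$$

The same formula holds for $V_0(fe)$, with $e,\tilde e$ in place of $u,\tilde u$ and without the first term. Since $\operatorname{Re}M_0=\pi\mathsf C(e^2)$ and $\operatorname{Re}M_1=1+\pi\mathsf C(u^2)$, density of the polynomials yields

$$V_0=\cos\pi\xi-\pi\tilde e\,\mathsf C\,e,\qquad V_1=\cos\pi\eta-\pi\tilde u\,\mathsf C\,u.$$

Here functions act by multiplication.

Write $\equiv$ for equality modulo compact operators. The operator $\mathsf C$ is skew-adjoint and commutes with continuous functions modulo compact operators. Also, $\varphi\mathsf C^2\equiv-\varphi$ for continuous $\varphi$ vanishing at $0$ and $L$, because the Hilbert transform on the line has square $-I$. Therefore

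$$S\equiv(\cos\pi\xi+\sin\pi\xi\,\mathsf C)(\cos\pi\eta-\sin\pi\eta\,\mathsf C)\equiv\cos\pi\nu+\sin\pi\nu\,\mathsf C.$$

With $X:=(S+S^*)/2$, it follows that

$$\varphi(X)\equiv\varphi(\cos\pi\nu(\Gamma))\quad\text{for every continuous }\varphi\text{ on }[-1,1].\tag{12}$$

**Step 3: $\Gamma$ along the orbits of $S$.** Use the Wold decomposition $\mathcal H=\mathcal H_0\oplus\mathcal H_1$. Here $\mathcal H_0$ is identified with $H_2$ by $S^ke\leftrightarrow z^k$, and $S$ is unitary on $\mathcal H_1$. Define a continuous function $\psi$ by $\psi(\cos\omega)=h(\omega)$. We claim that

$$\|(\Gamma-\psi(X))S^Ny\|\to0\tag{13}$$

in each of the following cases:

- $y\in\mathcal H_0$ and $N\to+\infty$;
- $y\in\mathcal H_1$ has an absolutely continuous spectral measure $\mu_y$ for $S$, and $N\to\pm\infty$.

In the first case put $d\mu_y:=|y|^2d\omega/2\pi$. In both cases $S^Ny\to0$ weakly. Also, $\|\varphi(X)S^Ny\|^2\to\int\varphi(\cos\omega)^2d\mu_y$ for real continuous $\varphi$, by polynomial approximation.

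Since $\psi(\cos\pi\nu(\lambda))=\min(\lambda,\ell)$, relation (12) gives $\Gamma-\psi(X)\equiv(\Gamma-\ell)_+$. If $\varphi\ge0$ and $\varphi(1)=1$, then $(\lambda-\ell)_+\le L\varphi(\cos\pi\nu(\lambda))$ on $[0,L]$. A second use of (12) bounds the upper limit of the squared norm in (13) by $L^2\int\varphi(\cos\omega)^2d\mu_y$. Concentrating $\varphi$ near $1$ proves the claim.

**Step 4: the unitary part is trivial.** Let $y$ be the projection of $u$ onto $\mathcal H_1$. By (11),

$$\sum_{k=-N}^{N-1}|(S^ky,y)|^2=(\Gamma S^{-N}y,S^{-N}y)-(\Gamma S^Ny,S^Ny).$$

The right-hand side is bounded, so $\mu_y$ has square summable Fourier coefficients and is absolutely continuous. By (13), both terms on the right tend to $(\psi(X)y,y)$. Hence $y=0$, that is, $u\in\mathcal H_0$.

Now (11) gives, for every $y\in\mathcal H_1$ and $k\ge0$,

$$(S^{-k}y,\Gamma e)=(\Gamma y,S^ke).\tag{14}$$

Take for $y$ the projection of $\Gamma e$ onto $\mathcal H_1$. By (14) and Bessel's inequality, $\mu_y$ is again absolutely continuous. Since $\psi(X)S^Ny\in\mathcal H_1$, relations (11) and (13) yield

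$$\|y\|^2=(\Gamma y,e)=(\Gamma S^Ny,S^Ne)\to0.$$

Thus $\Gamma e\in\mathcal H_0$. By (14), the subspace $\mathcal H_1$ is then invariant under $\Gamma$. It is orthogonal to the cyclic vector $e$, so $\mathcal H_1=\{0\}$.

**Step 5: the system.** We now have $\mathcal H=H_2$, $e=1$ and $u=\sum_ju_jz^j$ with real $u_j$. Letting $N\to\infty$ in (11) and using (13), we obtain

$$(\Gamma y,y)=(\mathsf T_hy,y)+\sum_{k\ge0}\Big|\sum_{j\ge0}u_{j+k}y_j\Big|^2.$$

Hence $\Gamma=\mathsf H^*\mathsf H+\mathsf T_h$, where $\mathsf H$ has the bounded matrix $(u_{j+k})$. Together with (9), this proves the first assertion.

Let $K$ be a bounded symbol of $\mathsf H$ with real coefficients. As $\nu$ is Lipschitz, $h(\omega)$ is bounded below by a positive multiple of $\pi-|\omega|$, so $\ln h$ is integrable. There is therefore $F\in H_\infty^{2\times2}$ with

$$FF^*=\begin{bmatrix}1&\overline K\\K&|K|^2+h\end{bmatrix}.$$

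Its rows form a causal regular system whose data in (4) are $K$ and $\Lambda=h$. The set $\{h>\lambda\}$ has normalized measure $\nu(\lambda)$, as required. ∎

## 8 Attainable performance curves

We call a pair $(\nu,\xi)$ of functions with bounded support *admissible* if it satisfies (2). Sections 5–7 combine into the following description.

**Theorem 3.** *Fix $m$ and $r$.*

*(a) The squared filtering curves of regular systems, with $p\le m$ arbitrary and $F_2$ not necessarily causal, are exactly the functions $\Phi_\xi$ with $0\le\xi\le\min(m,r)$ of bounded support.*

*(b) For $p=m$, the finite-dimensional systems of order at most $n$ give exactly those $\xi$ in (a) which are integer-valued step functions, vanish near $0$, and have total variation at most $2n$.*

*(c) For any fixed $p\le m$, the uniform limits of the pairs $(\gamma_{\rm s}^2,\gamma^2)$ of finite-dimensional regular systems are exactly the pairs*

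$$(\Phi_{\nu,\ell},\ \Phi_{\xi,L}),$$

*where $(\nu,\xi)$ is admissible, $L(\nu)\le\ell\le L$, $L(\xi)\le L$, and $\ell=0$ if $p=m$.*

*Proof.* By (6), the functions $\nu$ and $\xi$ add under direct sums of systems. They are unchanged by adding idle inputs, zero estimated outputs, or sensors which measure otherwise unused inputs.

(a) Necessity is Theorem 1. Conversely, split $\xi$ into the layers $\min((\xi-j+1)_+,1)$, $1\le j\le\min(m,r)$. Realize each layer by Lemma 6(b) and take the direct sum.

(b) For sufficiency, realize the same layers by Lemma 6(a). Their total number of intervals is half the variation of $\xi$.

For necessity, note that $\Lambda=0$ and $K^{\rm T}=F_2F_1^{-1}F_o$, so $\operatorname{rank}\Gamma\le n$. The determinant in Lemma 5 is then a ratio of characteristic polynomials. Thus $\xi$ is the difference of the eigenvalue counting functions of $\Gamma$ and $\Gamma-UU^*$, and its variation is at most $2n$.

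Since $F_1(0)$ is invertible, $bK\in H_\infty$ for a scalar Blaschke product $b$ with $b(0)\ne0$. Hence $bH_2^r\subset\ker\Gamma$, and $xJ^*(x-\Gamma)^{-1}J$ has a positive definite limit as $x\uparrow0$. This gives $\int\xi(\lambda)\lambda^{-1}d\lambda<\infty$, so $\xi$ vanishes near $0$.

(c) Necessity follows from Theorem 1, Lemma 2 and weak-$\ast$ compactness, because the conditions (2) are weak-$\ast$ closed.

For sufficiency, mix $(\nu,\xi)$ with a small proportion of the admissible pair $(1_{[0,\ell]},1_{[0,L]})$. By Lemma 2(b), we may then assume $L(\nu)=\ell$ and $L(\xi)=L$. It suffices to approximate the pair weak-$\ast$ by finite-dimensional pairs with supports in $[0,\ell+o(1)]$ and $[0,L+o(1)]$. The ends of the supports then converge, and Lemma 2(b) applies.

*Reduction to scalar channels.* Put $\nu_j:=\min((\nu-j+1)_+,1)$ for $1\le j\le r$, and attach one sensor to each of the last $\min(p,r)$ channels. Over these channels,

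$$\sum_j(1-\nu_j)=\min(p,r-\nu)\ge\xi-\nu.$$

Hence $\xi=\sum_j\xi_j$ with $\nu_j\le\xi_j\le1$, and with $\xi_j=\nu_j$ on the channels without a sensor. Each sensor will use one input, and each nonzero $\nu_j$ will use one more. Since $\nu_j=0$ for $j>m-p$, at most $m$ inputs are needed.

*Channels with $\nu_j=0$.* Use Lemma 6(a) and the weak-$\ast$ density of its indicators.

*Channels with a sensor and $\nu_j\ne0$.* The pair $(\nu_j,\xi_j)$ is an $L_1$-limit of pairs satisfying the hypotheses of Theorem 2. To see this, take Lipschitz approximants with the required endpoint values, the first one nonincreasing. Replace the second by the maximum of the two, and mix in a small proportion of $((1-\lambda/\ell)_+,(1-\lambda^2/L^2)_+)$.

Let $(K,h)$ be given by Theorem 2, and let $(K_N,h_N)$ be their Fejér means of degree $N$. These converge boundedly almost everywhere, so $\Gamma_N\to\Gamma$ strongly. Averaging preserves $h\le\ell$, causality of $Q$, and the convex inequality $|K-Q|^2+h\le x$. Hence $\|\Gamma_N\|\le L$ by Lemma 4, and the spectral data converge weak-$\ast$ by (6).

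Write $h_N=|g_N|^2$ with a real polynomial $g_N$, and put $b(z):=(z-\delta)/(1-\delta z)$. The system

$$F_1:=[\,b^N\ \ 0\,],\qquad F_2:=[\,K_N(z-\delta)\,b^N\ \ g_N\,]$$

is finite-dimensional, with $F_1(0)\ne0$. Its data tend uniformly to $(K_N,h_N)$ as $\delta\downarrow0$.

*Channels without a sensor.* Use $F_2=g_N$, obtained in the same way from an even function $h$ with distribution $\nu_j$. ∎

The passage to limits in (c) cannot be avoided, even by infinite-dimensional systems. Let $r=1$ and $\nu=\frac12 1_{(0,2)}$, and let $\xi=\nu+\frac12 1_{(0,1)}$. By (6), the constant function $1$ would have the arcsine spectral measure on $(1,2)$. It would thus lie in the spectral subspace $\mathcal X$ of $\Gamma$ for $(1,\infty)$, to which the range of $U$ is orthogonal. Relation (5) then gives $S\mathcal X\subset\mathcal X$. Hence $\mathcal X=H_2$ and $U=0$, contradicting $\xi\ne\nu$.

We record three consequences for regular systems.

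**The price of causality.** The quantity $\mathcal R(\theta):=\theta^{-1}\mathcal E(1/\theta)$ is the minimum entropy cost, identified in [5, 6] with the steady-state risk-sensitive cost. Let $\mathcal R_{\rm s}$ be its counterpart for the smoother. Theorem 1 gives, for $0\le\theta<\gamma(\infty)^{-2}$,

$$\mathcal R(\theta)-\mathcal R_{\rm s}(\theta)=\int\frac{\xi(\lambda)-\nu(\lambda)}{1-\theta\lambda}\,d\lambda.$$

All derivatives of this loss in $\theta$ are nonnegative. It exceeds its value at $\theta=0$ by a factor of at most $(1-\theta\gamma(\infty)^2)^{-1}$.

**Information contained in the filtering curve.** The curve $\gamma$ determines $\xi$, and (2) gives

$$\operatorname*{ess\,sup}_{\mu>\lambda}\,(\xi(\mu)-p)_+\le\nu(\lambda)\le\min\Big(m-p,\ \operatorname*{ess\,inf}_{0<\mu<\lambda}\xi(\mu)\Big).$$

Both bounds form admissible pairs with $\xi$. They are therefore sharp in the sense of Theorem 3(c).

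**Sharp bounds at intermediate levels.** Suppose $\gamma_{\rm s}$, $\gamma_0:=\gamma(0)$ and $\gamma_\infty:=\gamma(\infty)=\sqrt L$ are known. Let $\eta_-$ and $\eta_+$ be the restrictions of $\min(p,r-\nu)$ to an initial and a final segment of $[0,L]$, each with integral $m(\gamma_0^2-\gamma_{\rm s}(0)^2)$. Since $1/(x-\lambda)$ increases in $\lambda$,

$$\Phi_{\nu+\eta_-,L}\le\gamma^2\le\Phi_{\nu+\eta_+,L}.$$

By Theorem 3(c), each bound is approached at all levels simultaneously, with the given data recovered in the limit.

Using only $\xi\le m$, we can compare with $m1_{[0,\gamma_0^2]}$ and $m1_{[L-\gamma_0^2,L]}$. Evaluating (3) for $\gamma_0>0$ gives

$$\gamma(a)^2\ge e^{-2a/m}\gamma_0^2+(1-e^{-2a/m})\gamma_\infty^2,\qquad a\ge0,\tag{15}$$

$$\gamma(a)\le e^{-a/m}\gamma_0+\sqrt{(1-e^{-2a/m})(\gamma_\infty^2-\gamma_0^2)},\qquad a\le m\ln(\gamma_\infty/\gamma_0).\tag{16}$$

For $p=m\le r$ and $\gamma_0<\gamma_\infty$, equality in (16) holds for a system of order $m$, by Theorem 3(b).

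## 9 Output feedback control

After the Youla parameterization, the closed-loop operators of an output feedback problem take the form $\Delta(Q)=F_0-F_aQF_b$ with $Q\in H_\infty^{k\times l}$. Here $F_0\in H_\infty^{r\times m}$, $F_a\in H_\infty^{r\times k}$ and $F_b\in H_\infty^{l\times m}$. We call the problem regular if $F_a^*F_a$ and $F_bF_b^*$ are uniformly positive definite on the circle.

**Theorem 4.** *For a regular output feedback problem with squared $H_\infty$-optimal cost $L$, there is a unique function $0\le\xi\le\min(m,r)$, supported in $[0,L]$, such that*

$$\inf_Q|\!|\!|\Delta(Q)|\!|\!|_a^2=\Phi_{\xi,L}(a),\qquad a\ge0.$$

*Proof.* Absorb the outer factors of $F_a$ and $F_b$ into $Q$, and multiply on both sides by measurable unitary functions. This preserves singular values and brings the operator to the form

$$\Delta=[\,N_Q\ \ R\,],\qquad N_Q:=N-\begin{bmatrix}Q\\0\end{bmatrix},$$

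where $N,R\in L_\infty$ and $R$ has $m-l$ columns.

Let $P$ project $L_2^r$ onto the orthogonal complement of $H_2^k\oplus0$. Consider the four-block operator $\mathsf G(g,v):=P(Ng+Rv)$ on $H_2^l\oplus L_2^{m-l}$, as in [18]. We have $\|R\|_\infty\le\|\mathsf G\|\le\|\Delta\|_\infty$. The first inequality is obtained by replacing $v$ with $z^{-j}v$ and letting $j\to\infty$.

Fix $x>\|\mathsf G\|^2$. Write $(x-RR^*)^{-1}=M^*M$, with $M$ block upper triangular and $M_{11}^{\pm1}\in H_\infty^{k\times k}$. Then $\|\Delta\|_\infty^2\le x$ if and only if $\|MN_Q\|_\infty\le1$, in which case

$$\mathcal E_\Delta(x)=\mathcal E_R(x)+\mathcal E_{MN_Q}(1).$$

Minimizing the last term is a problem of the type in Lemma 4. Its operator $\Gamma_x$ satisfies $(\Gamma_xg,g)=\inf_{q\in H_2^k}\|M(Ng-(q,0))\|^2$.

The functional

$$x\|g\|^2+x\|v\|^2-\|Ng+Rv-(q,0)\|^2$$

is uniformly convex in $v$ and uniformly concave in $q$. Optimizing it in both orders gives

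$$\inf_v\big((x-\mathsf G^*\mathsf G)(g,v),(g,v)\big)=x((I-\Gamma_x)g,g).$$

Hence $\|\Gamma_x\|<1$, and $x(I-\Gamma_x)$ is the Schur complement of $x-\mathsf G^*\mathsf G$ on $H_2^l$. By (6),

$$\min_Q\mathcal E_{\Delta(Q)}(x)=\widehat\nu_R(x)+\ln\det\big(xJ^*(x-\mathsf G^*\mathsf G)^{-1}J\big),$$

where $J$ embeds the constants of $H_2^l$. In particular, $L=\|\mathsf G\|^2$.

By Lemma 5, the right-hand side equals $\widehat\xi(x)$ with $0\le\xi\le(m-l)+l$. The transposed problem has the same minimum entropy, so $\xi\le r$ as well. Lemmas 1 and 2 complete the proof. ∎

Thus (15) and (16) also hold for regular anisotropy-based control. By Theorem 3(c) with $p=m$, every such control curve is a uniform limit of finite-dimensional filtering curves. An exact description of the pairs $(\nu,\xi)$ attained at a fixed finite order remains open for $p<m$.
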